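# DEGREES OF EFFICIENCY BY RESCALING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zaffaroni characterized six kinds of efficient points in a normed space, ordered by a closed convex pointed cone, as six kinds of minima of the oriented distance. We give a shorter, self-contained proof. The scalar conditions for the four restrictive notions come from one observation: the positive multiples of a vector that lie near the negative cone and outside the unit ball form an explicit interval. For tight proper efficiency, a single inequality defines the separating set. As in the original, weak efficiency requires a cone with nonempty interior, and the scalar condition for tight proper efficiency is sufficient when the cone has a bounded base. Local superefficiency is characterized among efficient points, a restriction that cannot be dropped. We also show that a nonzero cone without a bounded base admits no tightly properly efficient points.

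**Key words.** vector optimization, scalarization, oriented distance, strict efficiency, superefficiency, tight proper efficiency

**AMS subject classifications.** 90C29, 90C48, 49K40

**1. Introduction.** An efficient point of a vector optimization problem may be unstable, or may allow arbitrarily large trade-offs between objectives. Stronger solution concepts exclude such behaviour. Among them are strict efficiency (see Bednarczuk [1]) and the superefficiency of Borwein and Zhuang [2]. One would like to recognize each concept from a scalar minimization problem.

A common approach adapts the scalarization to the solution sought. Ha [7] describes many kinds of proper efficiency as disjointness from suitable open cones, and then scalarizes that condition. Kasimbeyli [9] adds a multiple of the norm to a linear functional, a method extended in [4, 6].

Zaffaroni [12] keeps one function fixed, namely Hiriart-Urruty's oriented distance [8] to the negative cone, and varies the quality of the minimum. Weakly efficient and efficient points correspond to minima and unique minima (see also [10]). Strictly efficient points correspond to well-posed minima, and superefficient points to sharp minima. Local superefficiency and tight proper efficiency correspond to two further growth conditions. Related work includes [5], on isolated minimizers in finite dimensions, and [11], on tight proper efficiency for set-valued maps. We know of no later proof of the whole correspondence that shortens the original one.

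The longest argument in [12] concerns tight proper efficiency. For a cone with a bounded base, this property is first identified with the conjunction of strict efficiency and local superefficiency. That step uses dilating cones, an argument with unbounded sequences, and [2, Proposition 3.3]. The two constituent properties are then scalarized separately, and their growth conditions are combined.

The purpose of this note is to prove the correspondence directly. One rescaling lemma produces the growth conditions for all four restrictive notions. In the tight case, the separating set is obtained by reversing the growth inequality and replacing the norm by a linear functional. We need no dilating cones generated from a base, no preliminary comparison between notions of efficiency, and no convexity of the oriented distance. Apart from elementary facts about convex sets, the only tool is Hahn–Banach separation.

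Some ingredients are taken from earlier work. The norm inequality underlying superefficiency goes back to [2]. The deduction of Theorem 4.1 from monotonicity is the usual one [10, 12], as is the passage between forcing functions and well-posedness [3]. Two geometric ideas from [12] are identified after Theorem 4.4.

Section 2 recalls the definitions. Section 3 introduces the scalarizing function and proves the rescaling lemma. Section 4 proves the correspondence, that is, Theorems 4.1–4.6 and Corollary 4.8 of [12], with one necessary clarification explained in Remark 4.5. Section 5 deduces the comparison theorems of [12, Section 2] and shows that the bounded base is necessary.

**2. Six Degrees of Efficiency.** Throughout, $Y\ne\{0\}$ is a real normed space with closed unit ball $B$, and $K\subset Y$ is a closed convex pointed cone. We fix $S\subseteq Y$ and $y_0\in S$, and put
$$A=S-y_0 .$$
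Nothing further is assumed about $S$. For $X\subseteq Y$, we write $X^c$ for its complement, $d_X$ for the distance to $X$, and $\operatorname{cone}X=\{\lambda x:\lambda>0,\ x\in X\}$. A *base* of $K$ is a nonempty convex set $\Theta$ with $0\notin\operatorname{cl}\Theta$ and $\operatorname{cone}\Theta=K\setminus\{0\}$. We set $\inf\emptyset=+\infty$.

**Definition 2.1.** The point $y_0$ is *efficient*, $y_0\in E(S)$, if $A\cap -K=\{0\}$. When $\operatorname{int}K\neq\emptyset$, it is *weakly efficient*, $y_0\in WE(S)$, if $A\cap-\operatorname{int}K=\emptyset$.

**Definition 2.2.** The point $y_0$ is *strictly efficient*, $y_0\in StE(S)$, if each $\varepsilon>0$ admits a $\delta>0$ with
$$A\cap(\delta B-K)\subseteq\varepsilon B. \tag{2.1}$$

**Definition 2.3.** Consider the following condition on a set $X\subseteq Y$:
$$(\operatorname{cl}\operatorname{cone}X)\cap(B-K)\subseteq MB\quad\text{for some }M>0. \tag{2.2}$$
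The point $y_0$ is *superefficient*, $y_0\in SE(S)$, if $X=A$ satisfies (2.2). It is *locally superefficient*, $y_0\in LSE(S)$, if it is efficient and $X=A\cap\eta B$ satisfies (2.2) for some $\eta>0$.

**Definition 2.4.** The point $y_0$ is *tightly properly efficient*, $y_0\in TPE(S)$, if there are an open convex set $C$ and a number $\delta>0$ with
$$0\in\partial C,\qquad A\cap C=\emptyset,\qquad C^c\cap(\delta B-K)\subseteq B. \tag{2.3}$$

**3. Scalarization and Rescaling.** We abbreviate the distance and the oriented distance to $-K$ as
$$d=d_{-K},\qquad \Delta=d_{-K}-d_{(-K)^c}.$$
The function $d$ is continuous and convex. Both $d$ and $\Delta$ are positively homogeneous, since $-K$ and its complement are invariant under positive scaling.

**Proposition 3.1.** *The function $\Delta$ is finite and has the following properties.*

1. *$\Delta(0)=0$ and $d=\max(\Delta,0)$.*
2. *$\Delta(x)\le0$ exactly when $x\in-K$, and $\Delta(x)<0$ exactly when $x\in-\operatorname{int}K$.*
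3. *$\Delta(x-k)\le\Delta(x)$ for all $x\in Y$ and $k\in K$, with strict inequality if $k\in\operatorname{int}K$.*

*Proof.* Pointedness gives $K\ne Y$, and hence $0\notin\operatorname{int}K$. Finiteness, 1 and 2 now follow from the definition and the closedness of $K$.

For $k\in K$ we have $-K-k\subseteq-K$ and $(-K)^c+k\subseteq(-K)^c$. Therefore $d(x-k)\le d(x)$ and $d_{(-K)^c}(x-k)\ge d_{(-K)^c}(x)$, which proves the inequality in 3.

Let $k\in\operatorname{int}K$. If $\Delta(x)=0$, then $x-k\in-\operatorname{int}K$, so $\Delta(x-k)<0$. Otherwise choose $\lambda>0$ with $\lambda\Delta(x)<\Delta(x)$, so close to $1$ that $k'=k+(\lambda-1)x\in K$. Then
$$\Delta(x-k)=\Delta(\lambda x-k')\le\lambda\Delta(x)<\Delta(x).\qquad\square$$

The inclusions in (2.1)–(2.3) have a common form. To use it, introduce the open sets
$$U_c=\{z\in Y:\ \|z\|>1,\ d(z)<c\},\qquad c>0 .$$

**Definition 3.2.** A set $Z\subseteq Y$ is *detached* if it misses $U_c$ for some $c>0$.

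Because $U_c$ is open, a set is detached if and only if its closure is. Because $U_c\subseteq(cB-K)\setminus B\subseteq U_{2c}$,
$$Z\text{ is detached}\iff Z\cap(\delta B-K)\subseteq B\ \text{ for some }\delta>0. \tag{3.1}$$

**Lemma 3.3.** *Let $X\subseteq Y$ and $\varepsilon>0$.*

a) *$\varepsilon^{-1}X$ is detached if and only if $\inf\{\Delta(x):x\in X,\ \|x\|>\varepsilon\}>0$.*

b) *$[1,\infty)X$ is detached if and only if, for some $c>0$, $\Delta(x)\ge c\min(1,\|x\|)$ on $X$.*

c) *$\operatorname{cone}X$ is detached if and only if, for some $c>0$, $\Delta(x)\ge c\|x\|$ on $X$.*

*Proof.* By homogeneity, for $t>0$,
$$x/t\in U_c\iff d(x)/c<t<\|x\|. \tag{3.2}$$
The three sets are $\{x/t:x\in X,\ t\in T\}$ for $T=\{\varepsilon\}$, $T=(0,1]$ and $T=(0,\infty)$. For a given $x$, the interval in (3.2) misses $T$ exactly when, respectively,
$$\bigl(\|x\|\le\varepsilon\ \text{ or }\ d(x)\ge c\varepsilon\bigr),\qquad d(x)\ge c\min(1,\|x\|),\qquad d(x)\ge c\|x\| .$$
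This proves the lemma with $d$ in place of $\Delta$. The two versions are equivalent: both functions vanish at $0$, and a positive lower bound holds for $d(x)=\max(\Delta(x),0)$ exactly when it holds for $\Delta(x)$. $\square$

**4. Characterizations.** For $p\in Y$, consider the scalar problem
$$(P_p)\qquad\min_{y\in S}\ \Delta(y-p).$$
Thus $(P_{y_0})$ amounts to minimizing $\Delta$ over $A$, and its objective vanishes at $y_0$. We begin with the two basic notions.

**Theorem 4.1.** *The following are equivalent:*

i) *$y_0\in E(S)$;*

ii) *$y_0$ is the unique solution of $(P_{y_0})$;*

iii) *$y_0$ is the unique solution of $(P_p)$ for some $p\in Y$.*

*If $\operatorname{int}K\ne\emptyset$, the same holds with $WE(S)$ in place of $E(S)$ and "a solution" in place of "the unique solution".*

*Proof.* By Proposition 3.1(2), efficiency means that $\Delta>0$ on $A\setminus\{0\}$, and weak efficiency means that $\Delta\ge0$ on $A$. So (i) $\Leftrightarrow$ (ii) $\Rightarrow$ (iii) in both cases.

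If (i) fails, then $S$ contains a point $y=y_0-k$ with $k\in K\setminus\{0\}$, and with $k\in\operatorname{int}K$ in the weak case. By Proposition 3.1(3), $\Delta(y-p)\le\Delta(y_0-p)$ for every $p$, strictly in the weak case. Hence (iii) fails. $\square$

A *forcing function* for $(P_{y_0})$ is a nondecreasing function $\gamma:[0,\infty)\to[0,\infty)$, vanishing exactly at $0$, such that
$$\Delta(x)\ge\gamma(\|x\|)\qquad\text{for all }x\in A.$$
A problem is *Tikhonov well-posed* if it has a unique solution and every minimizing sequence converges to that solution.

**Theorem 4.2.** *The following are equivalent:*

i) *$y_0\in StE(S)$;*

ii) *$(P_{y_0})$ has a forcing function;*

iii) *$(P_{y_0})$ is Tikhonov well-posed, with solution $y_0$.*

*Proof.* Divide (2.1) by $\varepsilon$. By (3.1) and Lemma 3.3(a), statement (i) means that
$$m(\varepsilon):=\inf\{\Delta(x):x\in A,\ \|x\|>\varepsilon\}>0\qquad\text{for all }\varepsilon>0 .$$
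If this holds, then $\gamma(0)=0$ and $\gamma(t)=\min(1,m(t/2))$ for $t>0$ define a forcing function.

Under (ii), $y_0$ is the unique solution and the optimal value is $0$. For $x\in A$, the inequality $\Delta(x)<\gamma(\varepsilon)$ forces $\|x\|<\varepsilon$, so (iii) holds.

Under (iii), $m(\varepsilon)\ge0$. Equality would give a minimizing sequence staying at distance greater than $\varepsilon$ from $y_0$. Hence (i) holds. $\square$

Linear growth corresponds to superefficiency.

**Theorem 4.3.**

a) *$y_0\in SE(S)$ if and only if, for some $L>0$, $\Delta(x)\ge L\|x\|$ on $A$.*

b) *$y_0\in LSE(S)$ if and only if $y_0\in E(S)$ and, for some $L,\eta>0$, $\Delta(x)\ge L\|x\|$ on $A\cap\eta B$.*

*Proof.* Divide (2.2) by $M$. By (3.1), it says that $\operatorname{cl}\operatorname{cone}X$, or equivalently $\operatorname{cone}X$, is detached. Apply Lemma 3.3(c) to $X=A$ and to $X=A\cap\eta B$. $\square$

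For the last notion, say that $\gamma$ has *positive slope at the origin* if $\liminf_{t\downarrow0}\gamma(t)/t>0$.

**Theorem 4.4.** *Consider the statements:*

i) *$y_0\in TPE(S)$;*

ii) *$(P_{y_0})$ has a forcing function with positive slope at the origin;*

iii) *for some $c>0$,*
$$\Delta(x)\ge c\min(1,\|x\|)\qquad\text{for all }x\in A. \tag{4.1}$$

*Then* (i) $\Rightarrow$ (ii) $\Leftrightarrow$ (iii). *If $K$ has a bounded base, all three are equivalent.*

*Proof.* (ii) $\Leftrightarrow$ (iii). Under (ii), there are $a>0$ and $r\in(0,1]$ with $\gamma(t)\ge at$ on $[0,r]$. Monotonicity gives $\gamma(t)\ge ar\min(1,t)$ for all $t\ge0$. Conversely, take $\gamma(t)=c\min(1,t)$.

(i) $\Rightarrow$ (iii). Let $C$ be as in (2.3). Since $C$ is open and convex and $0\in\operatorname{cl}C$, we have $tC\subseteq C$ for $0<t\le1$. Thus $A\cap C=\emptyset$ implies $[1,\infty)A\subseteq C^c$. The set $C^c$ is detached by (3.1), so Lemma 3.3(b) gives (4.1).

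(iii) $\Rightarrow$ (i). Let $\Theta$ be a bounded base. Separating $0$ from $-\operatorname{cl}\Theta$ gives a continuous linear functional $\varphi$ of norm one with $\inf\varphi(-\Theta)>0$. Since $\Theta$ is bounded and generates $K$, there is $\alpha\in(0,1]$ with
$$\varphi(q)\ge\alpha\|q\|\qquad\text{for all }q\in-K. \tag{4.2}$$
Define
$$C=\{z\in Y:\ d(z)<c\min(1,\varphi(z))\}.$$
This set is open and convex, because $d-c\min(1,\varphi)$ is continuous and convex. It misses $A$ by (4.1), because $d\ge\Delta$ and $\varphi\le\|\cdot\|$. It contains the nonempty set $-K\setminus\{0\}$ but not $0$, so $0\in\partial C$.

It remains to check that $C^c$ is detached. Put $\delta=c\alpha/(1+2c)$ and let $z\in U_\delta$. Choose $q\in-K$ with $\|z-q\|<\delta$. Then $\|q\|>1-\delta$, so $\varphi(z)\ge\alpha\|q\|-\delta\ge\alpha-2\delta$. Consequently
$$d(z)<\delta=c(\alpha-2\delta)\le c\min(1,\varphi(z)).$$
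Hence $U_\delta\subseteq C$, and (3.1) completes the proof. $\square$

The inclusion $[1,\infty)A\subseteq C^c$ already appears in the proof of [12, Theorem 2.10]. The separating set in [12, Theorem 2.11] is, like ours, an open cone intersected with a neighbourhood of $-K$. The saving here comes from defining both pieces by the function $d$ and the constant in (4.1), which makes disjointness from $A$ immediate. Cones defined by inequalities involving distances, or norms and linear functionals, are also used in [7, 9].

**Remark 4.5.** The statement of [12, Theorem 4.6(b)] omits efficiency from the scalar side, although its proof starts from an efficient point. The condition is needed. For $Y=\mathbb R$, $K=[0,\infty)$, $S=\{-1,0\}$ and $y_0=0$, the local inequality holds with $\eta=1/2$, but $y_0$ is not efficient. If efficiency is deleted from the definition of $LSE(S)$, our proof gives Theorem 4.3(b) with efficiency deleted there as well.

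**5. Further Results about Tight Proper Efficiency.** The comparisons in [12, Theorems 2.8, 2.10 and 2.11] were not used above. They now follow by comparing growth conditions.

**Corollary 5.1.** *Both $SE(S)$ and $TPE(S)$ are contained in $LSE(S)\cap StE(S)$. If $K$ has a bounded base, then*
$$SE(S)\subseteq TPE(S)=LSE(S)\cap StE(S).$$

*Proof.* By Theorems 4.1–4.3, condition (4.1) implies $y_0\in LSE(S)\cap StE(S)$. Conversely, if $\gamma$ is a forcing function and $\Delta\ge L\|\cdot\|$ on $A\cap\eta B$, then (4.1) holds with $c=\min(L,\gamma(\eta))$. So (4.1) characterizes $LSE(S)\cap StE(S)$, and the assertions follow from Theorems 4.3(a) and 4.4. $\square$

Finally, for a nonzero cone the hypothesis in Theorem 4.4 cannot be weakened.

**Theorem 5.2.** *Let $K\ne\{0\}$. Then $y_0\in TPE(S)$ if and only if $K$ has a bounded base and (4.1) holds for some $c>0$.*

*Proof.* By Theorem 4.4, we need only construct a bounded base from $C$ and $\delta$ satisfying (2.3). The nonempty open convex set $C$ does not contain $0$, so some continuous linear functional $\psi$ of norm one is negative on $C$.

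Let $k\in K$ have norm $2+\delta$. The ball $\delta B-k$ lies in $\delta B-K$ and misses $B$, so it lies in $C$. Taking the supremum of $\psi$ over this ball gives $\delta-\psi(k)\le0$. By homogeneity,
$$\psi(k)\ge\frac{\delta}{2+\delta}\,\|k\|\qquad\text{for all }k\in K .$$
Therefore $\{k\in K:\psi(k)=1\}$ is a bounded base of $K$. $\square$

**Example 5.3.** Let $K$ be the cone of nonnegative sequences in $\ell^2$, with unit vectors $e_j$. A bounded base would give a functional as in (4.2), and hence
$$\alpha n\le\varphi(-e_1-\dots-e_n)\le\sqrt n\qquad\text{for every }n,$$
which is impossible. So no subset of $\ell^2$ has a tightly properly efficient point for this order. On the other hand, $0$ is superefficient in $S=K$, since $\Delta(x)=\|x\|$ on $K$.
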